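# Two-stage stochastic matching in bounded-degree trees and planar bipartite graphs: a sharp limit on approximation under randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escoffier, Gourvès, Monnot and Spanjaard solved two-stage stochastic maximum weight matching in chains, and in trees with a bounded number of scenarios. They also gave approximation ratios depending on the maximum degree $\Delta$. This article determines how far such results can go in trees and planar bipartite graphs, for fixed $\Delta\ge3$, nonnegative weights and any number of listed scenarios. Under the randomized Exponential Time Hypothesis, ratio $1-\varepsilon$ cannot be reached in time $\exp((\Delta-1)^{c/\varepsilon})$ times a polynomial for any $c<1/4$, even in trees. A randomized scheme achieves every $c>1/4$ in bipartite graphs excluding a fixed minor. Under the same hypothesis, the best randomized polynomial-time ratio in $n$-vertex trees or planar bipartite graphs is $1-(\frac14+o(1))\frac{\ln(\Delta-1)}{\ln\ln n}$. For the spanning tree problem in bounded-degree planar graphs, we obtain doubly exponential lower and upper bounds whose constants do not match.

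*Key words:* Stochastic programming, Approximation schemes, Matching, Maximum spanning tree, Exponential Time Hypothesis

## 1 Introduction

In two-stage stochastic optimization, part of a solution is fixed while the data are uncertain, and the rest is chosen once they are known. We use the model of Kong and Schaefer [11] and of Escoffier, Gourvès, Monnot and Spanjaard [6].

An instance $I$ consists of a graph $G=(V,E)$ on $n$ vertices, first-stage weights $w_0$, and $r$ listed scenarios. Scenario $s$ has probability $p_s$ and weights $w_s$. Throughout, weights are nonnegative rationals, $r$ is part of the input, and $|I|$ is the encoding length. A solution is a tuple of edge sets $(E_0,\dots,E_r)$ with $E_0\cap E_s=\emptyset$ for $s\ge1$. Its value, to be maximized, is

$$w_0(E_0)+\sum_{s=1}^r p_s\,w_s(E_s).$$

In 2-Stage max Mat, each $E_0\cup E_s$ must be a matching. In 2-Stage max ST, $G$ is connected and each $E_0\cup E_s$ must be a spanning tree.

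### 1.1 Related work

Kong and Schaefer [11] prove that 2-Stage max Mat is **NP**-hard and $1/2$-approximable. Escoffier et al. [6] prove that both problems are **APX**-complete, and that the matching problem is **NP**-hard in planar graphs of maximum degree 3. They solve the matching problem in polynomial time in chains, and in time $O(rn4^r\Delta^{r+2})$ in trees. Their ratios are $r/(2r-1)$ for both problems and $\Delta/(2\Delta-1)$ for bipartite matching.

Zhou, Gu, Du and Sun [16] study the matroid version. They solve it for two scenarios, exclude a PTAS for three, and exclude ratios above $4/5$ for binary matroids, unless **P**=**NP**. Pollner, Saberi and Wikum [15] obtain ratio $2\sqrt2-2$ for edge-weighted bipartite matching when the two stages share only one side of the graph. We know of no earlier lower bound on approximation schemes for either problem in trees or planar graphs.

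For problems such as planar independent set, Baker's method [2] gives schemes that are singly exponential in $1/\varepsilon$. Marx [13] shows that they are essentially optimal, and we follow his use of almost linear PCPs. Dvořák and Sereni [5] break a planar graph into pieces of size $(\Delta-1)^{a+O(\sqrt a)}$ by deleting each vertex with probability at most $1/a$. They also show that this size is nearly optimal in trees. Our Lemma 6 is a variant of their construction.

### 1.2 Contribution and organization of the article

Fix $\Delta\ge3$ and put $b=\Delta-1$. We ask for which constants $c$ the ratio $1-\varepsilon$ can be reached in time $\exp(O(b^{c/\varepsilon}))\,|I|^{O(1)}$ in graphs of maximum degree at most $\Delta$. In the table below, "minor-free" means excluding a fixed minor. The negative results assume the randomized Exponential Time Hypothesis (ETH).

| Problem | Impossible | Possible |
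|---|---|---|
| Matching, bipartite | $c<1/4$, in trees | $c>1/4$, minor-free, randomized |
| Matching, general | $c<1/4$, in trees | $c>1$, minor-free |
| Spanning tree | $c<1/16$, in series-parallel graphs | $c>1$, minor-free |

The first row is the main result. Passing from chains to trees of degree 3 turns a polynomial problem into one whose approximation schemes must be doubly exponential, and we identify the constant in the top exponent.

Section 2 contains preliminary remarks. Section 3 proves the lower bounds. Section 4 first gives a simple scheme for $c>1$. It then reaches the constant $1/4$ by rounding a linear program. Open questions are collected in Section 5.

## 2 Preliminary remarks

We write $\nu_w(H)$ for the maximum weight of a matching in $H$. We abbreviate $\nu_{w_s}$ to $\nu_s$, and write $\nu$ for unit weights. The best completion of a first-stage matching $M$ can be computed in polynomial time and has value

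$$val(M)=w_0(M)+\sum_s p_s\,\nu_s(G-V(M)).$$

In 2-Stage max ST we may replace spanning trees by forests, since a forest can be completed in the second stage without loss. Feasibility in both problems is then preserved when edges are removed from a solution. This gives two claims, the second by averaging.

*Claim 1. Some optimal solution uses no edge with $w_0(e)=0$ in the first stage.*

*Claim 2. Suppose each edge is missing from at most a fraction $\eta$ of the spanning subgraphs in a list. Then one of these subgraphs has optimum at least $(1-\eta)\,opt(I)$.*

We also use the unfolding of Kao, Lam, Sung and Ting [10]. Let $H$ be bipartite with integer weights in $[0,L]$. The unweighted graph $\widehat H$ has vertex set $V(H)\times\{1,\dots,L\}$. Each edge $uv$ gives the edges $(u,a)(v,a')$ with $a+a'=w(uv)+1$.

*Claim 3. $\nu_w(H)=\nu(\widehat H)$.*

Indeed, a matching of $H$ unfolds into a matching whose size is its weight. Conversely, Egerváry's theorem gives integers $y_v\ge0$ with $y_u+y_v\ge w(uv)$ on every edge and $\sum_v y_v=\nu_w(H)$. The vertices $(v,a)$ with $a\le y_v$ then cover all edges of $\widehat H$.

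By the sparsification lemma [9], randomized ETH implies that no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$. This is the form we use.

A *Label Cover* instance is a bipartite multigraph whose vertices are called variables. Each edge $f=(u,v)$, called a constraint, carries a map $\pi_f:\Sigma\to\Sigma$. A labeling $(a_v)$ satisfies $f$ if $\pi_f(a_u)=a_v$. The value $\lambda$ is the largest fraction of constraints that a labeling satisfies. We rely on the following two theorems.

**Theorem A** (Moshkovitz and Raz [14]). *For each fixed $\delta\in(0,1)$ there are an alphabet $\Sigma$ and a polynomial reduction from 3-SAT with $m$ clauses to Label Cover instances of size at most $m^{1+o(1)}$. Satisfiable formulas give $\lambda=1$, and unsatisfiable ones give $\lambda\le\delta$.*

**Theorem B** (Demaine, Hajiaghayi and Kawarabayashi [4]). *Let $G$ exclude a fixed minor, and let $j\ge2$. One can partition $E$ in polynomial time into $j$ classes so that deleting any one class leaves treewidth $O(j)$.*

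## 3 Computational complexity

Both reductions realize the same set function. It is built from the usual covering encoding of Label Cover, which goes back to Lund and Yannakakis [12].

Take a Label Cover instance with constraint set $\mathcal F$, alphabet $\Sigma=\{1,\dots,q\}$ and no isolated variable. Put $\mu_v=\deg(v)/|\mathcal F|$, so that $\sum_v\mu_v=2$. An *item* is a pair $(v,a)$ of a variable and a label. A *test* is a set $Q$ of items with a coefficient $\gamma_Q$. There are two kinds of tests.

- Each variable $v$ gives the test $\{v\}\times\Sigma$, with coefficient $\mu_v$.
- Each constraint $f=(u,v)$ and each $\Gamma\subseteq\Sigma$ give the test $\{(u,a):\pi_f(a)\in\Gamma\}\cup\{(v,a):a\notin\Gamma\}$, with coefficient $1/(2^q|\mathcal F|)$.

The coefficients sum to 3. For a set $S$ of items, define

$$\Phi(S)=\sum_{(v,a)\notin S}\mu_v+\sum_{Q:\,Q\cap S\ne\emptyset}\gamma_Q .$$

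**Lemma 1** $\max_S\Phi(S)=2q+\frac34+\frac\lambda4$.

PROOF. Suppose $S$ has no item of $v$. Adding one loses $\mu_v$ in the first sum and gains at least $\mu_v$ in the second.

Suppose $S$ has several items of $v$. Removing one gains $\mu_v$ in the first sum. Only constraint tests involving $v$ can be lost, and their coefficients total $\mu_v$.

Hence some maximizer is a labeling $(a_v)$. The first sum and the variable tests then contribute $2q$ together. The test of $(f,\Gamma)$ is missed exactly when $\pi_f(a_u)\notin\Gamma$ and $a_v\in\Gamma$. This happens for no $\Gamma$ if $f$ is satisfied, and for a quarter of the sets $\Gamma$ otherwise. □

Let $T_0$ be the complete $b$-ary tree of least depth $d$ that has at least as many leaves as there are variables. Assign a distinct leaf to each variable. For the instances of Theorem A, $q$ is a constant and

$$d\le(1+o(1))\log_b m. \tag{1}$$

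In both reductions, each test $Q$ becomes a scenario of probability $\gamma_Q/3$. All weights not specified below are zero.

### 3.1 The matching problem in trees

**Theorem 2** *Fix $\Delta\ge3$ and $0<c<1/4$. Under randomized ETH, no bounded-error algorithm, given $I$ and $\varepsilon$, finds a $(1-\varepsilon)$-approximation for 2-Stage max Mat in trees of maximum degree at most $\Delta$ in time $|I|^{O(b^{c/\varepsilon})}$. In particular, time $\exp(O(b^{c/\varepsilon}))|I|^{O(1)}$ is impossible.*

PROOF. We extend $T_0$ as follows, using pendant first-stage edges as in [6].

- The leaf of a variable $v$ becomes the first vertex of a new path $P_v$ on $2q-1$ vertices.
- For each $a\in\Sigma$, the $(2a-1)$-th vertex of $P_v$ receives a new neighbor $t_{v,a}$. This vertex in turn receives a new neighbor $t'_{v,a}$.
- We set $w_0(t_{v,a}t'_{v,a})=\mu_v$.

The result is a tree of maximum degree at most $\Delta$.

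For the test $Q$ of a variable $v$, let $P_Q=P_v$. For a test $Q$ of a constraint $(u,v)$, let $P_Q$ be the concatenation of $P_u$, the path of $T_0$ between the two leaves, and $P_v$. Scenario $Q$ puts weight 3 on the edges of $P_Q$, and on the edge joining $P_Q$ to $t_z$ for each item $z\in Q$.

Leaves of $T_0$ are at even distance from one another. So $P_Q$ has an odd number $2h_Q+1$ of vertices, and the vertices $t_z$ are attached at odd positions. We have $h_Q=q-1$ for variable tests and $h_Q\le d+2(q-1)$ for constraint tests.

By Claim 1, we may describe a first-stage solution by the set $S$ of items $z$ whose edge $t_zt'_z$ is *not* chosen. Consider the available edges of positive weight in scenario $Q$.

- If $S\cap Q=\emptyset$, they form the path $P_Q$, whose matching number is $h_Q$.
- If $z\in S\cap Q$, we match $t_z$ to its neighbor on $P_Q$. The two remaining subpaths have even order, so we obtain $h_Q+1$ edges. This is optimal, because the odd positions cover all edges of positive weight.

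The solution therefore has value $\Phi(S)+\sum_Q\gamma_Qh_Q$. By Lemma 1,

$$opt(I)=Y-\frac{1-\lambda}4,\qquad\text{where } Y=2q+1+\sum_Q\gamma_Qh_Q. \tag{2}$$

The number $Y$ is computable in polynomial time, and $Y<d+6q$.

Choose $\delta$ with $4c<1-\delta$, apply Theorem A, and set

$$\varepsilon=\frac{1-\delta}{4(d+6q)}. \tag{3}$$

A satisfiable formula gives $opt(I)=Y$. An unsatisfiable one gives $opt(I)<(1-\varepsilon)Y$. Thus a $(1-\varepsilon)$-approximation decides the formula. By (1), $b^{c/\varepsilon}\le m^{4c/(1-\delta)+o(1)}$. Since $|I|=m^{O(1)}$, the running time would be $2^{o(m)}$. □

**Corollary 3** *Fix $\Delta\ge3$ and $0<c<1/4$. Under randomized ETH, no bounded-error polynomial algorithm for 2-Stage max Mat has ratio $1-c\ln b/\ln\ln n$ on all sufficiently large trees of maximum degree at most $\Delta$.*

PROOF. Choose $\delta$ and $\theta$ with $4c/(1-\delta)<\theta<1$. Attach a path of weight zero to a leaf of the tree above, so that $n=\lceil\exp(m^\theta)\rceil$. The optimum is unchanged. The allowed relative error is at most $c/(\theta\log_b m)$, which by (1) is below (3) for large $m$. A polynomial algorithm would thus decide the formula in time $\exp(O(m^\theta))$. □

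**Remark 4** The reduction shows, without ETH, that 2-Stage max Mat is **NP**-hard in trees of maximum degree 3. It uses at most $m^{1+o(1)}$ scenarios. Under ETH, the exponential dependence on $r$ in the tree algorithm of [6] therefore cannot be lowered to $\exp(r^\theta)$ with $\theta<1$. Finally, replacing $T_0$ by a star gives $d=1$, so there is no PTAS in trees of unbounded degree unless **P**=**NP**.

### 3.2 The spanning tree problem in series-parallel graphs

**Theorem 5** *Fix $\Delta\ge3$ and $0<c<1/16$. Under randomized ETH, no bounded-error algorithm, given $I$ and $\varepsilon$, finds a $(1-\varepsilon)$-approximation for 2-Stage max ST in series-parallel graphs of maximum degree at most $\Delta$ in time $|I|^{O(b^{c/\varepsilon})}$.*

PROOF. Take two copies of $T_0$, and join corresponding leaves by an edge called a *rung*. For each variable $v$, add $q$ triangles $x_ay_az_a$, $a\in\Sigma$. Chain them by the edges $y_ax_{a+1}$. Join $x_1$ to one copy of the leaf of $v$, and $y_q$ to the other. The graph is series-parallel and has maximum degree at most $\Delta$.

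The edge $x_az_a$ represents the item $(v,a)$ and has first-stage weight $\mu_v$. Item edges are pairwise disjoint, so any set of them is feasible in the first stage.

Each test $Q$ defines a cycle. For a variable test, it consists of the chain and the rung of that variable. For a constraint test, it consists of the two chains and the paths joining them in the two copies of $T_0$. The cycle crosses a triangle by $x_az_ay_a$ if the corresponding item is in $Q$, and by $x_ay_a$ otherwise.

Scenario $Q$ puts weight 3 on the edges of this cycle that are not item edges. Call their number $h_Q+1$. Then $h_Q=2q+1$ for variable tests, and $h_Q\le4d+4q+1$ for constraint tests.

By Claim 1, we may assume that only item edges are chosen in the first stage. Let $S$ be the set of items not chosen. The chosen edges, together with the positive edges of scenario $Q$, contain exactly one cycle if $S\cap Q=\emptyset$, and no cycle otherwise. The second stage thus collects $h_Q$ or $h_Q+1$ positive edges, respectively.

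Hence (2) holds again, now with $Y<4d+15q$. We conclude as in Theorem 2, taking $16c<1-\delta$ and $\varepsilon=(1-\delta)/(4(4d+15q))$. □

## 4 Approximation algorithms

In this section $G$ excludes a fixed minor and has maximum degree at most $\Delta$. Hidden constants may depend on both.

### 4.1 A first scheme for both problems

A *forest partition* of a graph is a partition of its vertices into bags, indexed by the nodes of a rooted forest. Each edge must lie inside a bag, or join the bags of a node and its parent. A node counts as its own descendant, and roots have depth 0.

**Lemma 6** *Given $k\ge2$, one can compute in time $2^{k^{O(1)}}n^{O(1)}$ a list of $k^4$ spanning subgraphs of $G$, each with a forest partition, such that:*

*(i) each edge is missing from at most a fraction $2/k^2$ of the subgraphs;*

*(ii) all nodes have depth less than $k^2$;*

*(iii) for each node, the bags of its descendants within distance $k+1$ contain at most $K=b^{k+O(\sqrt k\log k)}$ vertices in total.*

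PROOF. Apply Theorem B with $k^2$ classes, and delete each class in turn. Compute a tree decomposition of the remaining graph with bags of size at most $t=O(k^2)$, using [3].

We need a standard fact (see [7]). Given a subgraph $H$ and a nonempty set $S\subseteq V(H)$, one can find $S^+$ with $S\subseteq S^+\subseteq V(H)$ and $|S^+|\le2t|S|$, such that each component of $H-S^+$ has at most $2t$ neighbors in $S^+$. To see this, root the decomposition and select one node containing each vertex of $S$. Close the selection under lowest common ancestors. At most $2|S|$ nodes are selected, and each component of the unselected nodes is adjacent to at most two selected ones. The vertices of $H$ in the selected nodes form $S^+$.

Put $\ell=\lceil\sqrt k\rceil$. We build the forest partition by recursive calls $(H,S)$, starting with each connected component and one of its vertices. A call creates a node. Its bag is $S^+$ if its depth is a multiple of $\ell$, and $S$ otherwise. Each component $H'$ of $H$ minus the bag gives a child call $(H',S')$, where $S'$ consists of the vertices of $H'$ adjacent to the bag. Only vertices of $S$ have neighbors outside $H$, and those neighbors are in the parent bag. So this is a forest partition.

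Put $\beta=2t\Delta$. At depths divisible by $\ell$, we have $\sum|S'|\le\beta|S|$ and each $|S'|\le\beta$. At other depths, every vertex of $S$ has a neighbor in the parent bag, so $\sum|S'|\le b|S|$. Thus $|S|\le\beta b^\ell$ in every call. The number of vertices in (iii) is at most

$$(k+2)\cdot2t\cdot\beta b^\ell\cdot b^{k+1}\beta^{\lceil(k+1)/\ell\rceil}=b^{k+O(\sqrt k\log k)}.$$

Finally, take each residue $j$ modulo $k^2$ in turn. Detach the nodes of depth congruent to $j$ from their children, and delete the corresponding edges of the graph. This gives (i) and (ii), and preserves (iii). □

**Proposition 7** *In graphs of maximum degree at most $\Delta$ excluding a fixed minor, both problems have a deterministic $(1-\varepsilon)$-approximation running in time $\exp(b^{(1+o(1))/\varepsilon})|I|^{O(1)}$, where $o(1)$ refers to $\varepsilon\to0$.*

PROOF. Cut the forests of Lemma 6 again at every $k$-th level, in each of the $k$ possible ways. The resulting components have at most $K$ vertices. Solve each one by enumerating its first-stage edge sets. By Claim 2, the best outcome has ratio at least $1-1/k-2/k^2$. Take $k=\lceil1/\varepsilon\rceil+2$. □

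### 4.2 The cost of independent decisions

To meet the lower bound we must lose four times less at each cut. We will keep the cut edges, and make the decisions below different cuts conditionally independent. The next two lemmas bound the resulting loss.

They are additive bounds on a correlation gap in the sense of [1]. The closest statement we know is Lemma 4.2 of [15], which treats independently available vertices in a bipartite graph. Here we need independent *groups*, with arbitrary dependence inside each group, and a loss controlled by a separator.

**Lemma 8** *Let $C_1,\dots,C_g$ be disjoint vertex sets of a graph $H$, with union $C$. Let $X$ be a random subset of $C$. Let $Z$ be a random subset of $C$ whose parts $Z\cap C_j$ are independent, each with the law of $X\cap C_j$. Then*

$$\mathbb E\,\nu(H-Z)\ge\mathbb E\,\nu(H-X)-|C|/8.$$

PROOF. Take $X$ and $Z$ independent, and put $Z^j=(Z\setminus C_j)\cup(X\cap C_j)$. We show that every outcome satisfies

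$$\sum_j\big(\nu(H-Z^j)-\nu(H-Z)\big)\ \ge\ 2\big(\nu(H-X)-\nu(H-Z)\big)-|Z\setminus X|. \tag{4}$$

Let $P$ and $P'$ be maximum matchings of $H-Z$ and $H-X$. Their symmetric difference consists of alternating paths and cycles. A vertex of $X\cup Z$ on such a component is an end of a path, and lies in $X\triangle Z$. For a component $J$, put

$$\sigma(J)=|P'\cap J|-|P\cap J|,\qquad z(J)=|V(J)\cap(Z\setminus X)|.$$

Switching $P$ along $J$ and deleting at most $z(J)$ edges gives a matching of $H-Z$. Hence $\sigma(J)\le z(J)$.

Say that $J$ *touches* $j$ if it contains a vertex of $(X\triangle Z)\cap C_j$. Switch $P$ along all components touching $j$. The result avoids $X\cap C_j$. It can cover a vertex of $Z\setminus C_j$ only at an end of a switched path. Deleting the edges at those ends gives

$$\nu(H-Z^j)-\nu(H-Z)\ \ge\sum_{J\text{ touching }j}\Big(\sigma(J)-\big|V(J)\cap(Z\setminus(X\cup C_j))\big|\Big).$$

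Now sum over $j$. A component touches at most two indices.

- If it touches two, it contributes $2\sigma(J)-z(J)$.
- If it touches one, it contributes $\sigma(J)\ge2\sigma(J)-z(J)$.
- If it touches none, then $\sigma(J)\le z(J)=0$, and it contributes $0\ge2\sigma(J)-z(J)$.

Since $\sum_J\sigma(J)=|P'|-|P|$ and $\sum_Jz(J)\le|Z\setminus X|$, we obtain (4).

Each $Z^j$ has the law of $Z$, so the left side of (4) has expectation zero. Moreover,

$$\mathbb E|Z\setminus X|=\sum_{v\in C}\Pr[v\in X]\Pr[v\notin X]\le|C|/4.$$

The lemma follows. □

The constant is tight. Take a path on three vertices, let its ends be the two groups, and let $X$ be a uniformly random end. The constraint tests of Section 3 reproduce this situation.

**Lemma 9** *Let $G$ be a bipartite graph with nonnegative rational weights $w$, and let $U,W_1,\dots,W_g$ partition its vertices. Let $B_j$ be the graph formed by the edges between $U$ and $W_j$. Assume that no edge joins two different sets $W_j$, and that the graphs $B_j$ are vertex-disjoint. Let $F_j\subseteq W_j\setminus V(B_j)$ be random sets with any joint law, and let $F'_j$ be independent sets with the same individual laws. Then*

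$$\mathbb E\,\nu_w\Big(G-\bigcup_jF'_j\Big)\ \ge\ \mathbb E\,\nu_w\Big(G-\bigcup_jF_j\Big)-\frac18\sum_j\nu_w(B_j).$$

PROOF. Scale the weights to integers and unfold the graph. This preserves the hypotheses, so by Claim 3 we may assume unit weights.

By König's theorem, $B_j$ has a vertex cover $C_j$ of size $\nu(B_j)$. Put $C=\bigcup_jC_j$, $H=G[U\cup C]$ and $R_j=W_j\setminus C_j$. Every edge meeting $R_j$ lies inside $R_j\cup C_j$, and the sets $R_j\cup C_j$ are pairwise disjoint. No vertex of $H$ is ever deleted.

Let $N$ be a maximum matching of $G-\bigcup_jF_j$. Let $N_j$ consist of its edges meeting $R_j$, and let $X_j=C_j\cap V(N_j)$. Then

$$|N|\le\sum_j|N_j|+\nu\Big(H-\bigcup_jX_j\Big).$$

Independently for each $j$, draw a triple $(F'_j,N'_j,Z_j)$ with the law of $(F_j,N_j,X_j)$. The matchings $N'_j$, together with any matching of $H-\bigcup_jZ_j$, form a matching that avoids $\bigcup_jF'_j$. Therefore

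$$\nu\Big(G-\bigcup_jF'_j\Big)\ge\sum_j|N'_j|+\nu\Big(H-\bigcup_jZ_j\Big).$$

Take expectations and apply Lemma 8. □

### 4.3 A scheme that meets the lower bound

Let $G$ now be bipartite. In a subgraph given by Lemma 6, different trees of the forest partition define independent instances. We first treat one such instance, and still call its graph $G$.

For a node $y$, let $W_y$ be the union of the bags of its proper descendants. The *strip* $B_y$ is the graph formed by the edges between the bag of $y$ and $W_y$.

Fix a shift $i\in\{0,\dots,k-1\}$. *Mark* the root and all nodes of depth congruent to $i$ modulo $k$. For a marked node $x$, let $e(x)$ be the least integer that exceeds the depth of $x$ and is congruent to $i$.

- The *successors* of $x$ are its descendants of depth $e(x)$.
- The *window* $V_x$ is the union of the bags of its descendants of depth at most $e(x)+1$.
- $A_x$ is the set of edges with an end in the window of $x$ or of a marked ancestor of $x$.
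- For a successor $y$ of $x$, we put $D_y=\big(\bigcup_zA_z\big)\setminus A_x$, where $z$ ranges over the marked descendants of $y$.

These sets have three properties.

(a) Every vertex lies in some window, so all its incident edges lie in one set $A_x$. By Lemma 6, $|A_x|\le(k+1)\Delta K$.

(b) If $y$ is a successor of $x$, then $V(B_y)\subseteq V_x$. Thus $B_y-V(M)$ depends on a matching $M$ only through $M\cap A_x$.

(c) If $y$ is a successor of $x$, then every edge of $D_y$ has both ends in $W_y\setminus V_x$. Indeed, it has no end in $V_x$, and it has an end in the bag of a descendant of $y$. That descendant is at least two levels below $y$, so the other end is also in $W_y$.

By (a) and (c), the edge set is partitioned by $A_{\rm root}$ and the sets $A_y\setminus A_x$, where $y$ is a successor of $x$.

Suppose each marked node $x$ has a distribution $\rho_x$ on labelings of $A_x$. Call the family *consistent* if $\rho_y$ restricts to $\rho_x$ whenever $y$ is a successor of $x$. We *glue* such a family as follows. Draw from $\rho_{\rm root}$. Then, going down, extend from $A_x$ to each $A_y$ according to the conditional law given by $\rho_y$, with fresh randomness for each $y$. The result has law $\rho_x$ on every $A_x$. This is the usual rounding of local distributions along a decomposition, as in [8].

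For a random matching $M$, let $\widetilde M$ be obtained by gluing the laws of the sets $M\cap A_x$. By (a), $\widetilde M$ is a matching. Define the penalty

$$pen_{i,s}(M)=\frac18\sum_{y\text{ marked},\ y\ne{\rm root}}\nu_s(B_y-V(M)).$$

**Lemma 10** *For every random matching $M$ and every scenario $s$,*

$$\mathbb E\,\nu_s(G-V(\widetilde M))\ \ge\ \mathbb E\big[\nu_s(G-V(M))-pen_{i,s}(M)\big].$$

PROOF. Let $\mathcal P$ be a set of marked nodes that contains the marked ancestors of each of its members. Define a random matching $M^{\mathcal P}$ as follows. Run the gluing procedure, but extend only from nodes of $\mathcal P$ to their successors. Then consider each topmost marked node $x\notin\mathcal P$. Draw the restrictions to all the sets $D_y$, for $y$ a successor of $x$, jointly and with fresh randomness. Use the conditional law of $M$ given the restriction already drawn on $A_x$.

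Every $M^{\mathcal P}$ has the same law as $M$ on each $A_x$. It has the law of $M$ when $\mathcal P=\emptyset$, and the law of $\widetilde M$ when $\mathcal P$ contains all marked nodes.

Add to $\mathcal P$ a topmost marked node $x\notin\mathcal P$. The only change concerns the restrictions to the sets $D_y$, for $y$ a successor of $x$. Given all other edges, they become independent and keep their individual conditional laws.

Condition on those other edges, and delete the vertices covered by the selected ones. Apply Lemma 9 to the remaining graph, with the remaining parts of the sets $W_y$ as groups. The random deleted set in $W_y$ consists of the vertices covered by the selected edges of $D_y$.

The hypotheses of Lemma 9 hold. The successors have equal depth, so their strips are vertex-disjoint and no edge joins two of their sets $W_y$. By (b) and (c), the random deleted sets lie in their groups and avoid the strips.

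This step therefore loses at most $\frac18\sum_y\mathbb E\,\nu_s(B_y-V(M))$ in expectation, where $y$ ranges over the successors of $x$. Here (b) allows us to take the expectation under the original law of $M$. Summing over all steps proves the lemma. □

**Theorem 11** *Fix $\Delta\ge3$ and an excluded minor. In bipartite graphs of maximum degree at most $\Delta$ without this minor, a randomized algorithm finds a $(1-\varepsilon)$-approximation for 2-Stage max Mat with probability at least $2/3$, for any $0<\varepsilon\le1/2$. Its running time is*

$$\exp\Big(b^{\frac1{4\varepsilon}+O(\varepsilon^{-1/2}\log(1/\varepsilon))}\Big)\,|I|^{O(1)}.$$

PROOF. Put $k=\lceil1/(4\varepsilon)\rceil+12$ and apply Lemma 6. For each listed subgraph, each tree of its partition and each shift $i$, we solve the following linear program.

- For each marked node $x$ and scenario $s$, the variables describe a distribution $\rho_x^s$. It is supported on pairs $(M_x,N_x)$ of disjoint subsets of $A_x$ whose union is a matching.
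- For each $s$, the family $(\rho_x^s)_x$ must be consistent.
- For each $x$, the law of $M_x$ under $\rho_x^s$ must be the same for all $s$.

Gluing the family of scenario $s$ gives a random pair $(M^s,N^s)$ of disjoint edge sets. Their union is a matching by (a). The program maximizes

$$\sum_sp_s\,\mathbb E\big[w_0(M^s)+w_s(N^s)-pen_{i,s}(M^s)\big]. \tag{5}$$

By (a) and (b), each edge term and each penalty term depends on a single $\rho_x^s$. So (5) is linear in the variables. There are at most $rn3^{(k+1)\Delta K}$ variables, and each coefficient is computable in polynomial time. Let $LP_i$ be the optimum.

*Rounding.* Glue the common laws of the sets $M_x$ into a matching $\widetilde M$. For every $s$, it has the law of $\widetilde{M^s}$. We have $\mathbb E\,w_0(\widetilde M)=\mathbb E\,w_0(M^s)$ and $\nu_s(G-V(M^s))\ge w_s(N^s)$. Lemma 10 then gives

$$\mathbb E\,val(\widetilde M)\ge LP_i. \tag{6}$$

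*Choice of the shift.* Let $M^*$ be an optimal first-stage matching for the instance of the current tree. Together with its optimal completions, it gives a feasible point of every program. Hence

$$LP_i\ge val(M^*)-\sum_sp_s\,pen_{i,s}(M^*).$$

Each node other than the root is marked for exactly one shift. The strips of the nodes of even depth are vertex-disjoint, and so are those of the nodes of odd depth. Therefore

$$\sum_{i=0}^{k-1}pen_{i,s}(M^*)\le\frac18\sum_y\nu_s(B_y-V(M^*))\le\frac14\,\nu_s(G-V(M^*)).$$

It follows that

$$\max_iLP_i\ge\Big(1-\frac1{4k}\Big)val(M^*). \tag{7}$$

*The algorithm.* Choose the best shift in each tree. Choose the subgraph with the largest total program value, and round in each of its trees. By (6), (7) and Claim 2, the expected relative error on the original instance is at most

$$\frac1{4k}+\frac2{k^2}\le\varepsilon-\frac1{k^2}.$$

The last inequality holds because $\varepsilon\ge\frac1{4(k-12)}\ge\frac1{4k}+\frac3{k^2}$.

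The error is nonnegative. By Markov's inequality, one rounding has error at most $\varepsilon$ with probability at least $1/k^2$. The best of $2k^2$ independent roundings fails with probability at most $e^{-2}<1/3$. This leaves room for sampling with finite precision.

The total time is $\exp(O(kK))|I|^{O(1)}$, which has the stated form. □

**Corollary 12** *In the graphs of Theorem 11, for every $c>1/4$, a bounded-error polynomial algorithm has ratio $1-c\ln b/\ln\ln n$ for all sufficiently large $n$.*

PROOF. Take $\varepsilon=c\ln b/\ln\ln n$. The first factor in the running time becomes $\exp((\ln n)^{1/(4c)+o(1)})=n^{o(1)}$. □

## 5 Concluding remarks

For fixed $\Delta\ge3$ and under randomized ETH, Theorems 2 and 11 identify $1/4$ as the threshold constant for approximation schemes for 2-Stage max Mat, in trees and in planar bipartite graphs. Corollaries 3 and 12 give the same constant for the polynomial-time ratio. The degree bound cannot be dropped, by Remark 4. Neither can the excluded minor, by the **APX**-completeness result of [6] for bipartite graphs of degree 4.

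Three questions remain open.

- For matching in nonbipartite planar graphs, we only place the constant between $1/4$ and $1$. Bipartiteness of $G$ enters our proof solely through the unfolding in Lemma 9.
- For 2-Stage max ST in planar graphs, we only place it between $1/16$ and $1$.
- We do not know whether Theorem 11 has a deterministic counterpart with the same constant.
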